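# Classification Under Ambiguity, Level by Level: Why Is Average-$K$ Better Than Top-$K$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier facing an ambiguous input can return several labels. It may return exactly $K$ labels on every input (*top-$K$ classification*) or $K$ labels on average (*average-$K$ classification*). Lorieul, Joly and Shasha proved that the second strategy has a strictly lower optimal error rate exactly when the ranges of the $K$th and $(K+1)$th largest class probabilities overlap. This paper gives a simpler proof, based on the fact that the intersection of two nested sets has the smaller of their two measures. Integrating this fact over probability levels yields an exact formula for the gain of average-$K$, whose integrand is positive precisely on the overlap. No threshold has to be located, and ties need no separate treatment. Their lower bounds on the gain and their consistency theorem also follow in a few lines each.

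## 1. Introduction

Suppose that a classifier may list $K$ candidate labels per image. On a clear image, some places in the list are wasted on implausible labels. On a blurred image, some plausible labels do not fit. If the budget of $K$ labels only has to be met on average, places can be moved from images of the first kind to images of the second.

Lorieul, Joly and Shasha (2021), hereafter LJS, determined when this freedom lowers the error rate. Their *top-$K$ optimality characterization* (their Proposition 3) answers the question in their title, and we take it as their main theorem.

We prove it by counting the places that can be moved. Fix a level $t$, and call a label plausible if its probability exceeds $t$. The number of plausible labels gained is the smaller of two averages: the number of wasted places and the number of omitted plausible labels. The reduction in error rate is the integral of this minimum over $t$.

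After setting up the problem and establishing this identity, we illustrate it on an example and deduce the characterization. We then recover the results of LJS on the size of the gain and on estimation.

## 2. Related Work

In *set-valued classification*, rules that threshold the class probabilities go back at least to Ha (1997). Chzhen et al. (2021) survey the field. For a fixed average set size, Denis and Hebiri (2017) express the excess error of a classifier through the distances from the class probabilities to the optimal threshold. LJS extend that identity to allow ties, and obtain their characterization by analyzing when it vanishes. We know of no later proof of the characterization. Garcin et al. (2025) study training losses for average-$K$. They trace the consistency theorem to Lorieul's doctoral thesis, which we have not consulted.

Our technique comes from *rearrangement inequalities*. Writing a function as an integral of its level sets is the layer cake representation. Combining it with the bound $\nu(A\cap B)\le\min\{\nu(A),\nu(B)\}$, which is an equality for nested sets, is the classical proof of the Hardy–Littlewood inequality (Lieb and Loss, 2001; Burchard, 2009). Proposition 1 below records the deficit in that proof. The optimality of thresholding and its equality case are also classical, as the Neyman–Pearson lemma or the bathtub principle. We invoke none of these results.

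Integration over thresholds has appeared in classification before. Chow (1970) and Ha (1997) use it to express the error of their optimal rules, and Bach (2025) uses the layer cake representation to build losses for set prediction.

The tool is therefore old. Our contribution is to apply it to the comparison of top-$K$ and average-$K$, where it replaces a chain of implications by one computation.

## 3. From Set-Valued Classifiers to Level Sets

This section fixes the notation, proves the one identity we need, and lists its consequences.

### 3.1 Multi-class Classification

Let $(X,Y)$ be a random pair in $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,C\}$, and let $\eta_k(x)=\mathbb P[Y=k\mid X=x]$. A *classifier* $S$ assigns, measurably, a set $S(x)\subseteq\mathcal Y$ to each input. Its error rate is $\mathcal E(S)=\mathbb P[Y\notin S(X)]$.

We identify $S$ with the set of pairs $\{(x,k):k\in S(x)\}$ and view $\eta$ as a function of $(x,k)$. Let $\nu$ be the product of $\mathbb P_X$ and the counting measure on $\mathcal Y$. Then

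$$
\nu(S)=\mathbb E|S(X)|,\qquad 1-\mathcal E(S)=\int_S\eta\,d\nu .
$$

The *level sets* of $\eta$ are $L_t=\{(x,k):\eta_k(x)>t\}$.

### 3.2 Top-$K$ Classification

At each $x$, rank the labels by decreasing probability, breaking ties by label index. Write $\tilde\eta_1(x)\ge\dots\ge\tilde\eta_C(x)$ for the ranked probabilities. The optimal top-$K$ classifier $S_K^*$ returns the labels of rank at most $K$.

Let $F_k(t)=\mathbb P[\tilde\eta_k(X)\le t]$. Because of the ranking,

$$
F_1\le F_2\le\dots\le F_C. \tag{1}
$$

### 3.3 Average-$K$ Classification

For a real budget $\mathcal K\in[0,C]$, let $\mathscr S^*_{\mathcal K}$ be any *threshold rule of average size $\mathcal K$*. This means that, for some $\lambda$,

$$
\{\eta>\lambda\}\subseteq\mathscr S^*_{\mathcal K}\subseteq\{\eta\ge\lambda\},
\qquad \nu(\mathscr S^*_{\mathcal K})=\mathcal K. \tag{2}
$$

The average-$\mathcal K$ classifier of LJS has this form by definition. Its existence is their standing assumption, and we assume nothing else about the distribution.

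The assumption can be dropped if ties may be broken at random. Indeed, $\lambda=\min\{t\in[0,1]:\nu(L_t)\le\mathcal K\}$ satisfies $\nu(\eta>\lambda)\le\mathcal K\le\nu(\eta\ge\lambda)$, so admitting the tied labels with a suitable probability meets the budget exactly. Everything below applies to such a rule after replacing $X$ by $(X,U)$, where $U$ is an independent uniform variable.

**Proposition 1 (Regret, level by level).** *Every classifier $S$ with $\nu(S)=\mathcal K$ satisfies*

$$
\mathcal E(S)-\mathcal E(\mathscr S^*_{\mathcal K})
=\int_0^1\min\{\nu(S\setminus L_t),\ \nu(L_t\setminus S)\}\,dt .
$$

**Proof.** Since $\eta=\int_0^1\mathbf 1_{L_t}\,dt$, Fubini's theorem gives

$$
1-\mathcal E(R)=\int_0^1\nu(R\cap L_t)\,dt
$$

for every classifier $R$. By (2), $\mathscr S^*_{\mathcal K}$ is contained in $L_t$ when $t<\lambda$ and contains $L_t$ when $t\ge\lambda$. As $\nu(\mathscr S^*_{\mathcal K})=\nu(S)$, it follows that

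$$
\nu(\mathscr S^*_{\mathcal K}\cap L_t)=\min\{\nu(S),\nu(L_t)\}.
$$

Subtract $\nu(S\cap L_t)$ from both sides and integrate over $t$. ∎

The integrand is nonnegative, so this also proves that $\mathscr S^*_{\mathcal K}$ is optimal for its average size.

### 3.4 Contributions

We use Proposition 1 to answer the three theoretical questions of LJS, without relying on any of their results.

1. *When is top-$K$ optimal?* Section 5 proves their characterization in full.
2. *How much does average-$K$ gain?* Section 5 gives the exact value. Section 6 deduces both of their lower bounds and adds an upper bound.
3. *Can the two classifiers be estimated consistently?* Section 7 proves their regret bounds, with the same constants, and their consistency theorem.

## 4. Introductory Example

Split an atomless input space into three zones of probabilities $w_1,w_2,w_3$. In zone $i$, let the label be uniform over $i$ classes. Take $K=2$ and $S=S_2^*$.

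At a level $t<1/3$, the top-2 classifier wastes one place in zone 1 and omits one plausible label in zone 3. Thus $\nu(S\setminus L_t)=w_1$ and $\nu(L_t\setminus S)=w_3$. At a level $t\ge1/3$, it omits no plausible label. Proposition 1 gives

$$
\mathcal E(S_2^*)-\mathcal E(\mathscr S_2^*)=\tfrac13\min\{w_1,w_3\}.
$$

Examples 2 and 3 of LJS have $(w_1,w_3)=(1/3,1/3)$ and $(3/100,1/3)$. The formula gives gains of $1/9$ and $1/100$, in agreement with the error rates they report.

## 5. When Does Top-$K$ Match Average-$K$?

We now state the main theorem, compare the two approaches to it, and give the proof.

### 5.1 Adaptive Gain

Following LJS, define the *adaptive gain* and the *support* of $\tilde\eta_k$ by

$$
\Delta_K=\mathcal E(S_K^*)-\mathcal E(\mathscr S_K^*),\qquad
\operatorname{Supp}(\tilde\eta_k)=\operatorname{Int}\{t\in[0,1]:0<F_k(t)<1\},
$$

where $\operatorname{Int}$ denotes the interior in $\mathbb R$.

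**Theorem 2 (Top-$K$ optimality characterization; LJS).** *For an integer $1\le K<C$, the following are equivalent:*

1. $\Delta_K=0$;
2. *some $\lambda\in[0,1]$ satisfies $\tilde\eta_K(X)\ge\lambda\ge\tilde\eta_{K+1}(X)$ almost surely;*
3. $\operatorname{Supp}(\tilde\eta_K)\cap\operatorname{Supp}(\tilde\eta_{K+1})=\emptyset$.

### 5.2 Discussion of Theorem 2: Removing the Threshold

The original proof starts from a regret identity that contains the optimal threshold $\lambda_K$. A case analysis on ranks and ties shows that $\Delta_K=0$ exactly when this particular number separates $\tilde\eta_K$ from $\tilde\eta_{K+1}$. Statement 2 allows any separating number. LJS therefore go on to prove, by two inequalities for a generalized inverse function, that $\lambda_K$ is the least separating number whenever one exists. Statement 3 takes two further implications, with special conventions for empty supports.

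The integral in Proposition 1 contains neither the optimal threshold nor the optimal classifier, so these steps disappear. All three statements can be read from the set on which its integrand is positive.

### 5.3 Proof of Theorem 2

Apply Proposition 1 to $S=S_K^*$. The set $S\setminus L_t$ consists of the labels of rank at most $K$ with probability at most $t$. The set $L_t\setminus S$ consists of the labels of rank above $K$ with probability above $t$. Hence

$$
\boxed{\ \Delta_K=\int_0^1\min\Big\{\sum_{k\le K}F_k(t),\ \sum_{k>K}\big(1-F_k(t)\big)\Big\}\,dt.\ } \tag{3}
$$

By (1), the integrand is positive exactly on

$$
J=\{t\in[0,1]:0<F_K(t)\le F_{K+1}(t)<1\}.
$$

Put $a=\operatorname{ess\,inf}\tilde\eta_K(X)$ and $b=\operatorname{ess\,sup}\tilde\eta_{K+1}(X)$. Then $(a,b)\subseteq J\subseteq[a,b]$, where an interval with reversed endpoints is empty. Each of the three statements is now equivalent to $b\le a$:

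1. The first says that $J$ has length zero.
2. The second says that $b\le\lambda\le a$ for some $\lambda$.
3. The third says that $J=\{0<F_K<1\}\cap\{0<F_{K+1}<1\}$ has empty interior. ∎

## 6. Quantifying the Adaptive Gain

Equation (3) determines the gain from the distributions of the ranked probabilities. LJS bound the gain from below using the following quantities.

**Definition 3 (Straddle strength; LJS).** Let $X'$ be an independent copy of $X$, and let $m=\min\{K,C-K\}$. For $1\le k\le m$, set

$$
d_{K,k}=\mathbb E\Big[\big(\tilde\eta_{K+k}(X)-\tilde\eta_{K+1-k}(X')\big)^+\Big],
$$

where $u^+=\max\{u,0\}$.

Their bounds are $\Delta_K\ge d_{K,1}$ for $K<C$, and $\Delta_K\ge\sum_{k=1}^K d_{K,k}$ for $K\le C/2$. The first inequality below contains both.

**Proposition 4.** *For $1\le K<C$,*

$$
\sum_{k=1}^m d_{K,k}\ \le\ \Delta_K\ \le\ \sqrt{(C-K)\,d_{K,1}} .
$$

**Proof.** For $u,v\in[0,1]$, we have $(v-u)^+=\int_0^1\mathbf 1_{u\le t<v}\,dt$. By independence,

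$$
d_{K,k}=\int_0^1F_{K+1-k}(t)\big(1-F_{K+k}(t)\big)\,dt .
$$

Both factors lie in $[0,1]$. Dropping one or the other shows that the sum of these products over $k\le m$ is at most each of the two sums in (3). This proves the lower bound.

For the upper bound, a minimum is at most a geometric mean. By (1), the integrand of (3) is therefore at most $\sqrt{K(C-K)\,F_K(1-F_{K+1})}$. It vanishes for $t\ge1/K$, because $\tilde\eta_{K+1}\le1/K$. The Cauchy–Schwarz inequality on $[0,1/K]$ gives the claim. ∎

The exponent $1/2$ in the upper bound cannot be raised. In the example of Section 4 with $w_1=w_3=w$, we have $\Delta_2=w/3$ and $d_{2,1}=w^2/3$, and $w$ can be arbitrarily small.

## 7. Consistent Estimation

This section recovers the three theorems of Section 7 of LJS. The argument is the usual comparison for plug-in rules, which LJS apply input by input to top-$K$. Written with the measure $\nu$, it covers average-$\mathcal K$ at the same time, with no need to compare the true and estimated thresholds.

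### 7.1 Plug-in Regret Bounds

Let $\hat\eta$ be a measurable map from $\mathcal X$ to the probability simplex. The *plug-in rules* $\hat S_K$ and $\hat{\mathscr S}_{\mathcal K}$ are defined as in Sections 3.2 and 3.3, with $\hat\eta$ in place of $\eta$ and the same convention on existence. In particular, $\nu(\hat{\mathscr S}_{\mathcal K})=\mathcal K$.

**Theorem 5 (LJS).** *Let $(\hat S,S^*)$ be either $(\hat S_K,S_K^*)$ with $K\in\{1,\dots,C\}$, or $(\hat{\mathscr S}_{\mathcal K},\mathscr S^*_{\mathcal K})$ with $\mathcal K\in[0,C]$. Then*

$$
0\le\mathcal E(\hat S)-\mathcal E(S^*)\le\mathbb E\|\eta(X)-\hat\eta(X)\|_1 .
$$

**Proof.** Put $g=\mathbf 1_{S^*}-\mathbf 1_{\hat S}$. Each rule is optimal for its own scores, so $\int g\,\eta\,d\nu\ge0\ge\int g\,\hat\eta\,d\nu$. For top-$K$ this holds input by input. For average-$\mathcal K$ it is Proposition 1, applied once to $\eta$ and once to $\hat\eta$. Since $|g|\le1$,

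$$
0\le\mathcal E(\hat S)-\mathcal E(S^*)=\int g\,\eta\,d\nu\le\int g\,(\eta-\hat\eta)\,d\nu\le\int|\eta-\hat\eta|\,d\nu .
$$

The last integral is $\mathbb E\|\eta(X)-\hat\eta(X)\|_1$. ∎

### 7.2 Strongly Proper Losses

For a loss $l$ and probability vectors $p,q$, write $L_l(p,q)=\sum_kp_k\,l(k,q)$. The regret of $\hat\eta$ is

$$
\operatorname{Reg}_l(\hat\eta)=\mathbb E\,l(Y,\hat\eta(X))-\inf_{\eta'}\mathbb E\,l(Y,\eta'(X)),
$$

which is defined when the infimum is finite.

**Definition 6 (Strongly proper loss; LJS, after Agarwal, 2014).** For $\mu>0$, the loss $l$ is *$\mu$-strongly proper* if $L_l(p,q)-L_l(p,p)\ge\frac\mu2\|p-q\|_1^2$ for all $p,q$.

**Theorem 7 (LJS).** *If $l$ is $\mu$-strongly proper, then in both cases of Theorem 5,*

$$
\mathcal E(\hat S)-\mathcal E(S^*)\le\sqrt{\tfrac2\mu\operatorname{Reg}_l(\hat\eta)} .
$$

*Thus $l$ is consistent for both tasks: if $\operatorname{Reg}_l(\hat\eta_n)\to0$, the error rates of the plug-in rules tend to the optimal ones.*

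**Proof.** By Definition 6, the infimum in the regret is attained at $\eta$. The same definition and Jensen's inequality give

$$
\operatorname{Reg}_l(\hat\eta)\ge\frac\mu2\,\mathbb E\|\eta(X)-\hat\eta(X)\|_1^2\ge\frac\mu2\big(\mathbb E\|\eta(X)-\hat\eta(X)\|_1\big)^2 .
$$

Now apply Theorem 5. ∎

This last step is the same as in LJS and is included for completeness.

## 8. Conclusion and Future Work

A threshold rule is nested with every level set of the class probabilities. This fact and Fubini's theorem give the exact gain (3) of average-$K$ over top-$K$. The characterization of LJS describes when that integral vanishes, and their straddle bounds follow by replacing the minimum in it with a sum of products.

Equation (3) concerns the true class probabilities. LJS also observe experimentally that average-$K$ keeps its advantage when the probabilities are estimated from few samples. Proposition 1 applies to any classifier with the right average size, so it may help in explaining that observation.
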